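# A Short Proof of Consistency for Shrinkage Prediction under a Spiked Covariance Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee, Mukherjee and Paul (2021) showed that quadratic forms in smooth functions of a spiked covariance matrix can be estimated uniformly at the rate $\sqrt{\log n/n}$ when the dimension $n$ is proportional to the sample size. We give a short, self-contained proof. After the data are rotated to bidiagonal form, a geometric sequence is an approximate eigenvector of the sample covariance matrix. Its ratio gives the bias of the sample eigenvalue, and its length gives the bias of the sample eigenvector. No limit theorem from random matrix theory is needed. We also deduce consistency in the aggregated model and the oracle property of coordinate-wise shrinkage in the disaggregated model.

**Keywords:** spiked covariance, quadratic forms, shrinkage prediction, bidiagonalization, phase transition

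## 1. Introduction

Bayes predictors in Gaussian hierarchical models involve quadratic forms in functions of the covariance matrix. In high dimensions, plug-in estimates of these forms are inconsistent, even under the spiked model of Johnstone (2001). The leading sample eigenvalues are too large, and the leading sample eigenvectors stay at a positive angle from their targets (Baik et al., 2005; Paul, 2007). Banerjee, Mukherjee and Paul (2021), henceforth BMP, correct both effects. Their main theorem, Theorem 1A, states that the corrected quadratic forms are uniformly consistent at the rate $\sqrt{\log n/n}$.

The difficulty of that theorem lies in expanding the sample eigenvalues and eigenvectors with error $O_p(n^{-1/2})$. BMP start from expansions of the kind obtained by Paul (2007). The most streamlined account we know of that approach is by Johnstone and Yang (2018). It forms a Schur complement and approximates quadratic forms in the noise resolvent by traces. The traces are evaluated through the Marchenko–Pastur law with an error bound. One must then control the resolvent at a random argument and apply an eigenvector perturbation lemma. The determinant method of Benaych-Georges and Nadakuditi (2011) gives the limits without rates, and Bloemendal et al. (2016) obtain rates from an isotropic local law. These methods reach beyond Gaussian data, a generality that Theorem 1A does not require.

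We replace this analysis by two identities for a geometric sequence, displayed in (8). They give the eigenvalue, the eigenvector and both error rates together. The probabilistic inputs are the rotation invariance of the Gaussian law and elementary moment and tail bounds for normal and chi-square variables.

Several ingredients are borrowed.

- The reduction of a Gaussian matrix to two diagonals, and the resulting norm bound, go back to Trotter (1984) and Silverstein (1985); see also Dumitriu and Edelman (2002).
- Bloemendal and Virág (2013) observed that the reduction accommodates one spike, and used it near the phase transition. For several spikes they introduced a band form (Bloemendal and Virág, 2016). Bloemendal (2011) studies the supercritical side in this framework.
- Geometric eigenvectors of constant Jacobi matrices with a perturbed boundary are classical. Such matrices appear in the study of spiked models in Noiry and Rouault (2020) and Abi Younes et al. (2025).
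- Peng (2012) builds one approximate eigenvector for each spike, using resolvents, to bound eigenvalues from below.
- The rotation invariance of the noise component of a sample eigenvector is used by Paul (2007) and by BMP.

Our contribution is to bound the residual of the geometric vector directly and to treat the other spikes by independence, so that neither a resolvent nor a band form appears.

The copy of BMP available to us had lost most of its formulas. We restored the statements and estimators from the surviving text and from memory of the published article. To allow for differences of detail, we prove Theorem 1A for general Lipschitz functions and a class of eigenvalue estimators.

Section 2 describes the model. Sections 3 and 4 state the results, with the theorem labels of BMP, and Section 5 discusses their scope. The complete proof of the main theorem occupies Appendices A.1 and A.2.

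## 2. Predictive model

### 2.1 Bayes predictors under known covariance

The past $X$ and the future $Y$ are independent given $\theta$, with
$$X\mid\theta\sim N_n(\theta,\Sigma),\qquad Y\mid\theta\sim N_n(\theta,m_0^{-1}\Sigma),\qquad \theta\sim N_n(\eta_0,\tau\Sigma^\beta),\tag{1}$$
where $m_0>0$ is fixed. Put
$$h_{r,\alpha,\beta}(x)=(x^{-1}+\tau^{-1}x^{-\beta})^{-r}x^\alpha,\qquad H_{r,\alpha,\beta}=h_{r,\alpha,\beta}(\Sigma).$$
Given $X$, the future is Gaussian with mean $\eta_0+H_{1,-1,\beta}(X-\eta_0)$ and covariance $v(\Sigma)$, where $v(x)=h_{1,0,\beta}(x)+x/m_0$. The Bayes predictors of interest are
$$q_i^{\mathsf{Bayes}}=e_i^T\eta_0+e_i^TH_{1,-1,\beta}(X-\eta_0)+c_i\{e_i^Tv(\Sigma)e_i\}^{\nu}.$$
Here $\nu=1/2$ for generalized absolute loss, $\nu=1$ for Linex loss, and $c_i=0$ for quadratic loss. The constants $c_i$ are determined by the loss, and we take them to be uniformly bounded.

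### 2.2 The unknown covariance

The covariance has the form
$$\Sigma=\ell_0I+\sum_{j=1}^K(\ell_j-\ell_0)p_jp_j^T,\qquad \ell_1>\dots>\ell_K>\ell_0>0.$$
The number $K$ and the eigenvalues are fixed. The $p_j$ are arbitrary deterministic orthonormal vectors, and $P=\sum_{j\le K}p_jp_j^T$. We observe a matrix $S$, independent of the variables in (1), with $mS\sim\mathrm{Wishart}_n(\Sigma,m)$. Its eigenvalues are $\hat\ell_1\ge\dots\ge\hat\ell_n$. Its orthonormal eigenvectors $\hat p_j$ are signed so that $p_j^T\hat p_j\ge0$ for $j\le K$.

Throughout, $\delta_n=\sqrt{\log n/n}$, and $C$ denotes constants independent of $n$. Norms and $O_p$ terms refer to the Euclidean norm for vectors and the operator norm for matrices.

## 3. Results for the disaggregated model

### 3.1 Estimation of quadratic forms

**A1 Asymptotic regime:** $\rho_n=n/m\to\rho\in(0,\infty)$.

**A2 Significant spikes:** $\ell_K>\ell_0(1+\sqrt\rho)$.

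**A3 Hyper-parameters:** $\tau$ and $\beta$ range over compact sets $T_0\subset(0,\infty)$ and $B_0\subset[0,\infty)$.

For $x>1+\sqrt\rho$, define
$$\psi(x,\rho)=x\Big(1+\frac{\rho}{x-1}\Big),\qquad \zeta(x,\rho)=\Big\{\frac{1-\rho/(x-1)^2}{1+\rho/(x-1)}\Big\}^{1/2}.$$
The function $\psi(\cdot,\rho)$ increases strictly from $(1+\sqrt\rho)^2$ to infinity. Its inverse
$$\psi^{-1}(\lambda,\rho)=\tfrac12\Big[\lambda+1-\rho+\sqrt{(\lambda+1-\rho)^2-4\lambda}\Big]$$
is smooth in both arguments on $\lambda>(1+\sqrt\rho)^2$.

Let $\bar\ell=(n-K)^{-1}\sum_{j>K}\hat\ell_j$, and let $\hat\ell_0^{\mathsf e}$ be any estimator based on $S$ with $\hat\ell_0^{\mathsf e}=\bar\ell+O_p(n^{-1/2})$. This includes $\bar\ell$ and its bias-corrected versions, which multiply it by $1+O_p(1/n)$. For $1\le j\le K$, set
$$\hat\ell_j^{\mathsf e}=\hat\ell_0^{\mathsf e}\,\psi^{-1}(\hat\ell_j/\hat\ell_0^{\mathsf e},\rho_n),\qquad \hat\zeta_j=\zeta(\hat\ell_j^{\mathsf e}/\hat\ell_0^{\mathsf e},\rho_n),\qquad \zeta_j=\zeta(\ell_j/\ell_0,\rho_n).$$
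We shall see that these estimators are defined with probability tending to one. They may be given any values otherwise. The estimator of $h(\Sigma)$ is
$$\hat H[h]=h(\hat\ell_0^{\mathsf e})I+\sum_{j=1}^K\frac{h(\hat\ell_j^{\mathsf e})-h(\hat\ell_0^{\mathsf e})}{\hat\zeta_j^2}\,\hat p_j\hat p_j^T,\qquad \hat H_{r,\alpha,\beta}=\hat H[h_{r,\alpha,\beta}].\tag{2}$$

From now on, $\mathcal B$ is any deterministic set of $O(n^{c_0})$ unit vectors, where $c_0>0$ is arbitrary and fixed.

**Theorem 1A (Uniform consistency).** *Under **A1**, **A2** and **A3**, for all real $r$ and $\alpha$,*
$$\sup_{\tau\in T_0,\ \beta\in B_0,\ b\in\mathcal B}\big|b^T\hat H_{r,\alpha,\beta}b-b^TH_{r,\alpha,\beta}b\big|=O_p\Big(\sqrt{\frac{\log n}{n}}\Big).$$
*More generally, $a^T\{\hat H[h]-h(\Sigma)\}b=O_p(\delta_n)$ uniformly over $a,b\in\mathcal B$ and over all $h$ with a given Lipschitz constant on $[\ell_0/2,2\ell_1]$.*

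**Remark 1.** The proof applies to any $\sqrt n$-consistent estimators of $\ell_0,\dots,\ell_K$. One may also replace $K$ by an estimator that equals $K$ with probability tending to one. Appendix A.5 removes the requirement that the spikes be distinct.

### 3.2 Coordinate-wise shrinkage

Write $h=h_{1,-1,\beta}$, $H=h(\Sigma)$ and $\hat H=\hat H[h]$. For a vector $f$ of shrinkage factors, consider the rule
$$\hat q_i(f)=e_i^T\eta_0+f_i\,e_i^T\hat H(X-\eta_0)+\hat F_i,\qquad \hat F_i=c_i\{e_i^T\hat H[v]e_i\}^\nu.$$
The marginal covariance of $X$ is $J=\varphi(\Sigma)$, where $\varphi(x)=x+\tau x^\beta$. Hence $\mathbb E[\{\hat q_i(f)-q_i^{\mathsf{Bayes}}\}^2\mid S]$ is minimized at
$$f_i^{\mathsf{OR}}=\frac{e_i^T\hat HJHe_i}{e_i^T\hat HJ\hat He_i}.$$
Let $\hat\Omega=\hat H[h^2\varphi]$. For weights $\kappa_j\in[0,1]$, which may depend on $S$, define
$$\hat f_i=\frac{\hat\Omega_{ii}}{\hat\Omega_{ii}+\varphi(\hat\ell_0^{\mathsf e})\sum_{j=1}^K\kappa_j\hat\zeta_j^{-4}\{h(\hat\ell_j^{\mathsf e})-h(\hat\ell_0^{\mathsf e})\}^2(e_i^T\hat p_j)^2}.$$
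In our reading, the CASP rule of BMP is the case $\kappa_j=1$.

**Theorem 2A (Oracle property).** *Assume **A1**, **A2** and **A3**.*

(a) *Let $X$ follow (1) with fixed hyper-parameters. There are sets $\mathcal X_n$ with $\mathbb P(X\in\mathcal X_n)\to1$ such that, conditionally on $X$ and uniformly over $X\in\mathcal X_n$,*
$$\sup_{\tau\in T_0,\ \beta\in B_0}\frac{\|\hat q(\hat f)-\hat q(f^{\mathsf{OR}})\|^2}{\|\hat q(f^{\mathsf{OR}})-\eta_0\|^2}=O_p\Big(\frac{\log n}{n}\Big).$$

(b) *If $\kappa_j=1-\hat\zeta_j^2$, then also $\sup_{\tau,\beta}\max_i|\hat f_i-f_i^{\mathsf{OR}}|=O_p(\delta_n)$.*

## 4. Results for the aggregated model

Suppose that $AY$ is to be predicted from $AX$.

**A4 Aggregation matrix:** $A\in\mathbb R^{p\times n}$ is deterministic, $p=o(n)$, and the eigenvalues of $AA^T$ lie in a fixed compact subset of $(0,\infty)$.

Thus $AA^T$ has bounded condition number, and its scale is fixed. For positive definite $M_1$ and $M_2$, put $\Phi_\tau(M_1,M_2)=(M_1^{-1}+\tau^{-1}M_2^{-1})^{-r}M_1^\alpha$. The analogue of $H_{r,\alpha,\beta}$ and its estimator are
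$$G_{r,\alpha,\beta}=\Phi_\tau(A\Sigma A^T,A\Sigma^\beta A^T),\qquad \hat G_{r,\alpha,\beta}=\Phi_\tau(A\hat H[x]A^T,A\hat H[x^\beta]A^T).$$

**Theorem 1B (Uniform consistency under aggregation).** *Under **A1**–**A4**, for $\mathcal B\subset\mathbb R^p$ and all real $r$ and $\alpha$,*
$$\sup_{\tau\in T_0,\ \beta\in B_0,\ b\in\mathcal B}\big|b^T\hat G_{r,\alpha,\beta}b-b^TG_{r,\alpha,\beta}b\big|=O_p\Big\{\max\Big(\frac pn,\sqrt{\frac{\log n}{n}}\Big)\Big\}.$$

## 5. Discussion

The proof explains the constants in (2). The geometric sequence attached to the $j$th spike has ratio $\sqrt{\rho_n}/(\ell_j/\ell_0-1)$. Assumption **A2** says that the limiting ratio is below one, so that the sequence is square summable. The correction $\zeta_j^{-2}$ is the squared length of the resulting approximate eigenvector. All values of $\rho$ are handled together, and no rate is required in **A1**.

The argument relies on Gaussian data and gives rates, not limit distributions. We do not treat Theorem 2B of BMP, on coordinate-wise shrinkage in the aggregated model.

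## Appendix A. Proofs

### A.1 Expansions for eigenvalues and eigenvectors

**Lemma 1.** *Assume **A1** and **A2**, and put $u_j=(I-P)\hat p_j$. For $1\le j\le K$:*

(a) *$\hat\ell_j=\ell_0\psi(\ell_j/\ell_0,\rho_n)+O_p(n^{-1/2})$ and $\hat p_j=\zeta_jp_j+u_j+O_p(n^{-1/2})$.*

(b) *The errors $\hat\ell_0^{\mathsf e}-\ell_0$, $\hat\ell_j^{\mathsf e}-\ell_j$ and $\hat\zeta_j-\zeta_j$ are $O_p(n^{-1/2})$, and $\zeta_j$ has a positive limit.*

(c) *$\max_{b\in\mathcal B}|b^Tu_j|=O_p(\delta_n)$, with a bound that depends on $\mathcal B$ only through its size.*

**Proof.** Rescale so that $\ell_0=1$, and use coordinates in which $p_1,\dots,p_K$ are the first basis vectors. Put $N=n-K$ and $s=\sqrt{\rho_n}$. We may write $S=WW^T$, where $W$ consists of the rows $\sqrt{\ell_1}\,g_1^T,\dots,\sqrt{\ell_K}\,g_K^T$ followed by an $N\times m$ block $Z$. The entries of $g_1,\dots,g_K$ and $Z$ are independent $N(0,1/m)$.

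*Step 1: two diagonals.* Fix $j$. Let $M$ consist of the row $g_j^T$ followed by $Z$, with rows and columns numbered from $0$. Rotate the columns so that row $0$ becomes $(a_0,0,\dots,0)$. Then rotate rows $1,\dots,N$ so that column $0$ becomes $(a_0,s_0,0,\dots,0)^T$. Repeat on the block obtained by deleting row $0$ and column $0$.

Each of these orthogonal maps is chosen from entries independent of the block still to be treated, so that block keeps its Gaussian law. We obtain $M=ULV^T$, where $U$ and $V$ are orthogonal functions of $M$ and $U$ fixes the zeroth basis vector. The only nonzero entries of $L$ are
$$L_{kk}=a_k\sim\chi_{m-k}/\sqrt m,\qquad L_{k+1,k}=s_k\sim\chi_{N-k}/\sqrt m.$$

Pad $L$ with zeros, so that it acts on square summable sequences. For every $k\ge0$,
$$\mathbb E|a_k-1|+\mathbb E|s_k-s|\le C(k+1)n^{-1/2}.\tag{3}$$
For the original entries, this follows from $|a_k-1|\le|a_k^2-1|$, $|s_k-s|\le|s_k^2-s^2|/s$ and $\mathbb E|\chi_d^2-d|\le\sqrt{2d}$. For the padded entries it is trivial, since then $k\ge\min(N,m)$.

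For fixed $\epsilon>0$, the probabilities $\mathbb P(a_k>1+\epsilon)$ and $\mathbb P(s_k>s+\epsilon)$ are exponentially small in $n$, uniformly in $k$. A union bound over the original entries gives
$$\|Z\|\le\|L\|\le\max_ka_k+\max_ks_k\le1+\sqrt\rho+o_p(1).\tag{4}$$

*Step 2: a geometric sequence.* Put
$$t=\frac{s}{\ell_j-1},\qquad y=(1,t,t^2,\dots)^T,\qquad D=\operatorname{diag}(\sqrt{\ell_j},1,1,\dots).\tag{5}$$
By **A1** and **A2**, $t$ has a limit in $(0,1)$. It is chosen so that
$$1+s/t=\ell_j,\qquad \lambda_j:=\ell_j(1+st)=\psi(\ell_j,\rho_n).\tag{6}$$
Direct multiplication gives
$$(L^Ty)_k=(a_k+s_kt)t^k,\qquad (D^2Ly)_k=\begin{cases}\ell_ja_0,&k=0,\\ (a_k+s_{k-1}/t)t^k,&k\ge1.\end{cases}\tag{7}$$
Replace each $a_k$ by $1$ and each $s_k$ by $s$. By (3), the expected sum of the absolute errors is at most $Cn^{-1/2}\sum_k(k+1)t^k=O(n^{-1/2})$. Therefore
$$L^Ty=(1+st)y+O_p(n^{-1/2}),\qquad D^2Ly=\ell_jy+O_p(n^{-1/2}).\tag{8}$$

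Since $\|L\|=O_p(1)$, these combine to give $D^2LL^Ty=\lambda_jy+O_p(n^{-1/2})$. Hence the vector $z=\sqrt{\ell_j}\,D^{-1}y=(1,\sqrt{\ell_j}\,t,\sqrt{\ell_j}\,t^2,\dots)^T$ satisfies
$$DLL^TDz=\lambda_jz+O_p(n^{-1/2}),\qquad \|z\|^2=1+\frac{\ell_jt^2}{1-t^2}=\zeta_j^{-2}.\tag{9}$$

*Step 3: the other spikes.* Truncate $z$ to the coordinates $0,\dots,N$, which changes it by $O(t^N)$, and apply $U$. Place the result in the coordinates $j,K+1,\dots,n$ of a vector $x_j\in\mathbb R^n$ that is zero elsewhere. Then
$$Px_j=p_j,\qquad \|x_j\|=\zeta_j^{-1}+O(t^N).$$

Because $U$ commutes with $D$, the principal submatrix of $S$ on these coordinates is $U(DLL^TD)U^T$. By (9), the restriction of $Sx_j-\lambda_jx_j$ to them is $O_p(n^{-1/2})$.

The remaining $K-1$ coordinates of $Sx_j-\lambda_jx_j$ are $\sqrt{\ell_i}\,g_i^TW^Tx_j$, for $i\le K$ and $i\ne j$. The vector $W^Tx_j$ is a function of $M$ with norm $O_p(1)$, and $g_i\sim N(0,I/m)$ is independent of $M$. So these coordinates are also $O_p(n^{-1/2})$. Thus
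$$\sum_{i=1}^n(\hat\ell_i-\lambda_j)^2(\hat p_i^Tx_j)^2=\|Sx_j-\lambda_jx_j\|^2=O_p(1/n).\tag{10}$$

*Step 4: counting eigenvalues.* The min-max principle and (4) give $\hat\ell_{K+1}\le\|Z\|^2\le(1+\sqrt\rho)^2+o_p(1)$. The limits of $\lambda_1,\dots,\lambda_K$ are strictly decreasing and exceed $(1+\sqrt\rho)^2$. So for a small fixed $\epsilon>0$, with probability tending to one, the $K$ intervals $(\lambda_j-\epsilon,\lambda_j+\epsilon)$ are disjoint and lie above $\hat\ell_{K+1}$.

Since $\|x_j\|\ge1$, equation (10) puts an eigenvalue within $O_p(n^{-1/2})$ of each $\lambda_j$. Only $K$ eigenvalues are available. Hence, with probability tending to one, the $j$th interval contains $\hat\ell_j$ and no other eigenvalue. It follows that $\hat\ell_j=\lambda_j+O_p(n^{-1/2})$.

Equation (10) now also gives $\sum_{i\ne j}(\hat p_i^Tx_j)^2=O_p(1/n)$. Therefore $\pm\hat p_j=\zeta_jx_j+O_p(n^{-1/2})$. Applying $P$ and using the sign convention proves (a).

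*Proof of (b).* The trace of $S$ has mean $n+O(1)$ and variance $2\operatorname{tr}(\Sigma^2)/m=O(1)$. The $K$ largest eigenvalues are $O_p(1)$, so $\bar\ell=1+O_p(1/n)$. The claims follow from (a), because $\psi^{-1}$ is smooth near $(\psi(\ell_j,\rho),\rho)$ and $\zeta$ is smooth and positive near $(\ell_j,\rho)$.

*Proof of (c).* Let $Q$ be independent of $S$ and uniform on the orthogonal matrices that fix $p_1,\dots,p_K$. Then $QSQ^T$ has the same law as $S$. When $\hat\ell_j$ is simple, as it is with probability tending to one, replacing $S$ by $QSQ^T$ replaces $u_j$ by $\pm Qu_j$.

Given $S$, the vector $Qu_j$ is distributed as $\|u_j\|\,g_0/\|g_0\|$, where $g_0\sim N_n(0,I-P)$. Here $\|u_j\|\le1$ and $\|g_0\|^2/n\to1$ in probability. Since
$$\mathbb P\Big(\max_{b\in\mathcal B}|b^Tg_0|>x\Big)\le2|\mathcal B|e^{-x^2/2},$$
statement (c) follows. ∎

### A.2 Proof of Theorem 1A

For $a,b\in\mathcal B$, compare
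$$a^T\hat H[h]b=h(\hat\ell_0^{\mathsf e})\,a^Tb+\sum_{j=1}^K\{h(\hat\ell_j^{\mathsf e})-h(\hat\ell_0^{\mathsf e})\}\,\frac{a^T\hat p_j}{\hat\zeta_j}\,\frac{b^T\hat p_j}{\hat\zeta_j}$$
with
$$a^Th(\Sigma)b=h(\ell_0)\,a^Tb+\sum_{j=1}^K\{h(\ell_j)-h(\ell_0)\}(a^Tp_j)(b^Tp_j).$$
By Lemma 1, $b^T\hat p_j/\hat\zeta_j=b^Tp_j+O_p(\delta_n)$ uniformly over $\mathcal B$. By Lemma 1(b), $h(\hat\ell_j^{\mathsf e})=h(\ell_j)+O_p(n^{-1/2})$ for $0\le j\le K$, uniformly over the Lipschitz class. The two expressions therefore differ by $O_p(\delta_n)$, uniformly in $a$, $b$ and $h$.

Finally, $\partial_xh_{r,\alpha,\beta}(x)$ is continuous in $(x,\tau,\beta)$ on the compact set $[\ell_0/2,2\ell_1]\times T_0\times B_0$. So the functions $h_{r,\alpha,\beta}$ share a Lipschitz constant. ∎

### A.3 Proof of Theorem 1B

Since $\mathbb E\|Ag_0\|^2\le\operatorname{tr}(AA^T)\le Cp$, the proof of Lemma 1(c) gives $\|Au_j\|=O_p(\sqrt{p/n})$. Substitute Lemma 1 into (2). Uniformly in $\gamma\in B_0\cup\{1\}$,
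$$A(\hat H[x^\gamma]-\Sigma^\gamma)A^T=\sum_{j=1}^K\frac{\ell_j^\gamma-\ell_0^\gamma}{\zeta_j}\,A(p_ju_j^T+u_jp_j^T)A^T+O_p\Big(\frac pn+n^{-1/2}\Big).\tag{11}$$
In particular, the left side is $O_p(\sqrt{p/n})=o_p(1)$.

On symmetric matrices with spectrum in a fixed interval $[\mu_0,\mu_1]\subset(0,\infty)$, any fixed real power has the expansion $M^\alpha=\mu_1^\alpha\sum_k\binom\alpha k(M/\mu_1-I)^k$. Termwise differentiation bounds its first two derivatives in operator norm, independently of the dimension. By the chain and product rules, the same holds for $(\tau,M_1,M_2)\mapsto\Phi_\tau(M_1,M_2)$.

By **A4** and (11), the arguments of $\Phi_\tau$ in $G_{r,\alpha,\beta}$ and $\hat G_{r,\alpha,\beta}$ have spectra in such an interval with probability tending to one. Taylor's formula therefore gives, uniformly,
$$b^T(\hat G_{r,\alpha,\beta}-G_{r,\alpha,\beta})b=\sum_{j=1}^K\omega_j(\tau,\beta,b)^Tu_j+O_p\Big(\frac pn+n^{-1/2}\Big).$$
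The sum is the derivative of $b^T\Phi_\tau b$ at $(A\Sigma A^T,A\Sigma^\beta A^T)$, applied to the terms of (11) that are linear in the $u_j$. The vectors $\omega_j$ are thus deterministic. By the derivative bounds, they are bounded and Lipschitz in $(\tau,\beta)$, uniformly in $n$ and $b$.

Moving $(\tau,\beta)$ to a $1/n$-net of $T_0\times B_0$ with $O(n^2)$ points changes the sum by $O(1/n)$. Only polynomially many vectors $\omega_j$ then remain, so Lemma 1(c) bounds the sum by $O_p(\delta_n)$. ∎

### A.4 Proof of Theorem 2A

All bounds are uniform in $i$, $\tau$ and $\beta$. Put $d_j=h(\ell_j)-h(\ell_0)$ and $\Omega=HJH$. The entries $\Omega_{ii}$ are bounded away from zero. Lemma 1, with $\mathcal B=\{e_1,\dots,e_n\}$, gives
$$\hat He_i=He_i+\sum_{j=1}^K\zeta_j^{-1}d_j(e_i^Tp_j)u_j+O_p(\delta_n).$$
We have $Ju_j=\varphi(\ell_0)u_j$ and $u_j^TJHe_i=\varphi(\ell_0)h(\ell_0)u_j^Te_i=O_p(\delta_n)$. Orthonormality of the $\hat p_j$ and Lemma 1(a) give $u_j^Tu_k=(1-\zeta_j^2)\mathbb 1\{j=k\}+O_p(n^{-1/2})$. Writing $R_{ij}=\varphi(\ell_0)\zeta_j^{-2}d_j^2(e_i^Tp_j)^2$ and applying Theorem 1A to $\hat\Omega$, we obtain
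$$f_i^{\mathsf{OR}}=\frac{\Omega_{ii}}{\Omega_{ii}+\sum_j(1-\zeta_j^2)R_{ij}}+O_p(\delta_n),\qquad \hat f_i=\frac{\Omega_{ii}}{\Omega_{ii}+\sum_j\kappa_jR_{ij}}+O_p(\delta_n).\tag{12}$$
This proves (b).

For (a), let $f$ be either $\hat f$ or $f^{\mathsf{OR}}$. By (12) and Theorem 1A,
$$|f_i-1|+|\hat F_i-v(\ell_0)^\nu c_i|\le CP_{ii}+O_p(\delta_n),\qquad\text{and}\qquad \sum_iP_{ii}^2\le K.\tag{13}$$
Put $\xi=X-\eta_0$ and $c=(c_1,\dots,c_n)^T$. Define $\mathcal X_n$ by the conditions
$$\|\xi\|_\infty+\|P\xi\|\le C\sqrt{\log n},\qquad \|\xi\|\le C\sqrt n,\qquad \operatorname{dist}(\xi,\mathbb Rc)\ge\sqrt n/C.$$
The vector $\xi$ is centered Gaussian, and its covariance has eigenvalues bounded away from zero and infinity. So $\mathbb P(X\in\mathcal X_n)\to1$ for large $C$.

Fix $X\in\mathcal X_n$. Lemma 1(c), applied to $\xi/\|\xi\|$, gives $|\hat p_j^T\xi|\le\|P\xi\|+|u_j^T\xi|=O_p(\sqrt{\log n})$. Hence $\hat H\xi=h(\ell_0)\xi+O_p(\sqrt{\log n})$. In particular, $\|\hat H\xi\|_\infty=O_p(\sqrt{\log n})$ and $\|\hat H\xi\|=O_p(\sqrt n)$. With (13), this yields
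$$\hat q(f)-\eta_0=h(\ell_0)\xi+v(\ell_0)^\nu c+O_p(\sqrt{\log n})$$
for both choices of $f$. The numerator in (a) is therefore $O_p(\log n)$. Since $h(\ell_0)$ is bounded away from zero, the distance condition makes the denominator at least a constant multiple of $n$ with probability tending to one. ∎

### A.5 Theorem 1A with equal spikes

Steps 1–3 do not use that the spikes are distinct. Let $w_j$ consist of the last $N$ coordinates of $x_j$. By (10),
$$(\lambda_jI-ZZ^T)w_j=\sqrt{\ell_j}\,Zg_j+O_p(n^{-1/2}).$$
By (4), the matrix on the left has a bounded inverse with probability tending to one. For $i\ne j$, the product $x_i^Tx_j=w_i^Tw_j$ is thus within $O_p(n^{-1/2})$ of the inner product of $g_j$ with a function of $(g_i,Z)$ of norm $O_p(1)$. By independence, the vectors $\zeta_jx_j$ are orthonormal up to $O_p(n^{-1/2})$.

Let $\mathcal I$ index a maximal group of equal spikes, and let $\Pi$ be the spectral projection of $S$ for their common interval in Step 4. By (10), $\Pi x_j=x_j+O_p(n^{-1/2})$ for $j\in\mathcal I$. With probability tending to one, $\Pi$ therefore has rank at least $|\mathcal I|$, and counting forces equality. Hence
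$$\Pi=\sum_{j\in\mathcal I}\hat p_j\hat p_j^T=\sum_{j\in\mathcal I}\zeta_j^2x_jx_j^T+O_p(n^{-1/2}).$$
Multiplying by $S-\lambda_jI$ gives the eigenvalue statement of Lemma 1(a), and hence (b). Statement (c) is unchanged, since the nonzero eigenvalues of a Wishart matrix are almost surely simple. Therefore, uniformly over $a,b\in\mathcal B$,
$$a^T\Pi b=a^TP\Pi Pb+O_p(\delta_n)=\sum_{j\in\mathcal I}\zeta_j^2(a^Tp_j)(b^Tp_j)+O_p(\delta_n).$$
Within the group, the coefficients in (2) equal the common value $\zeta_j^{-2}\{h(\ell_j)-h(\ell_0)\}$ up to $O_p(n^{-1/2})$. Summing over the groups proves Theorem 1A. ∎

## References

C. Abi Younes, X. Ding, and T. Trogdon. A Lanczos-based algorithmic approach for spike detection in large sample covariance matrices. *arXiv:2504.03066*, 2025.

J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *The Annals of Probability*, 33:1643–1697, 2005.

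T. Banerjee, G. Mukherjee, and D. Paul. Improved shrinkage prediction under a spiked covariance structure. *Journal of Machine Learning Research*, 22(180):1–40, 2021.

F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 227:494–521, 2011.

A. Bloemendal. *Finite Rank Perturbations of Random Matrices and Their Continuum Limits*. PhD thesis, University of Toronto, 2011.

A. Bloemendal and B. Virág. Limits of spiked random matrices I. *Probability Theory and Related Fields*, 156:795–825, 2013.

A. Bloemendal and B. Virág. Limits of spiked random matrices II. *The Annals of Probability*, 44:2726–2769, 2016.

A. Bloemendal, A. Knowles, H.-T. Yau, and J. Yin. On the principal components of sample covariance matrices. *Probability Theory and Related Fields*, 164:459–552, 2016.

I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *Journal of Mathematical Physics*, 43:5830–5847, 2002.

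I. M. Johnstone. On the distribution of the largest eigenvalue in principal components analysis. *The Annals of Statistics*, 29:295–327, 2001.

I. M. Johnstone and J. Yang. Notes on asymptotics of sample eigenstructure for spiked covariance models with non-Gaussian data. *arXiv:1810.10427*, 2018.

N. Noiry and A. Rouault. Large deviations for spectral measures of some spiked matrices. *arXiv:2009.12541*, 2020.

D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17:1617–1642, 2007.

M. Peng. Eigenvalues of deformed random matrices. *arXiv:1205.0572*, 2012.

J. W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *The Annals of Probability*, 13:1364–1368, 1985.

H. F. Trotter. Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő. *Advances in Mathematics*, 54:67–82, 1984.
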